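# Network Adaptive Compression on the Wall Clock: Sharp Limits to Adapting Across Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated Learning (FL) clients can shorten training by adapting their lossy compression to congestion. The optimality theory of Hegde, de Veciana and Mokhtari for their NAC-FL policy assumes that the network state advances once per training round. We ask what adaptation across time is worth when congestion evolves in wall clock time instead, and answer exactly under their convergence criterion. Let $\kappa$ be the largest factor by which compression can inflate the number of rounds. On every stationary ergodic first-in-first-out network, one fixed error budget is asymptotically within a factor $2\kappa^2/(\kappa^2+1)<2$ of the best clairvoyant schedule. No causal policy has a better guarantee. For the FedCOM algorithm under slowly varying congestion, and a condition met by the standard unbiased compressors, the sharp factor is $4/(3-e^{-2})\approx1.396$. In the round-indexed model the same factor is unbounded. Indeed, there is a network on which that model predicts NAC-FL to be nearly $\kappa$ times faster than constant compression, while it is nearly $\kappa$ times slower.

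## I. Introduction

Compressing model updates makes the rounds of an FL algorithm shorter, but more of them are needed. A policy can exploit congestion in two ways when managing this trade-off. It can adapt *across clients*, by giving most of a round's error budget to the slowest links. It can also adapt *across time*, by raising the budget in congested rounds and lowering it in others. The Fixed Error policy, based on [2], does only the former. The NAC-FL policy of Hegde, de Veciana and Mokhtari [1] does both, and is proved asymptotically optimal when the states seen in successive rounds form an exogenous Markov chain.

In that model a congested spell lasts a given number of *rounds*, so compressing harder makes it end sooner. Congestion caused by other traffic lasts a given number of *seconds*. Compressing harder then fits more noisy rounds into the same spell. This leads to our question: "If the network does not wait for the round to finish, how much can adapting across time gain?"

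**Contributions.** We keep the convergence criterion of [1] and index the network by time. Assuming only that a round started later cannot finish earlier, we compare Fixed Error with every schedule on every trace. For stationary ergodic networks this bounds the gain by $\Gamma=2\kappa^2/(\kappa^2+1)$, whatever the correlations across clients and time (Theorem 1).

We then prove a matching lower bound for *all* causal policies, including those that know the law of the network (Theorem 2). Thus Fixed Error, which is a baseline in [1], is minimax optimal against a clairvoyant.

For slowly varying congestion we identify the optimal policy on each instance (Lemma 2). For FedCOM [3] with unbiased compression, we find the exact worst-case gain of that policy over Fixed Error (Theorem 3).

Finally, we show that fluctuations common to all clients yield no gain when computation time is negligible (Proposition 1). Reacting to them can be arbitrarily costly (Theorem 4).

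### A. Related Work

The closest work is [1], which compares NAC-FL with Fixed Error by simulation. Both [1] and [2] attach a network state to each round. AdaSparse [4] also adapts compression across devices and iterations to minimize the overall delay. DC2 [5] and Kimad [6] react to network measurements taken in real time, and TALLOP [7] adapts to a round deadline. Optimal time complexities, up to constant factors, are known for heterogeneous communication speeds [8] and for time-varying computation speeds [9]. We know of no earlier bound on the gain of time-varying error budgets over a fixed one.

Theorems 1 and 2 have the form of a single-threshold prophet inequality [10], although they need no independence. Several of our tools are borrowed:

- The first-in-first-out induction is standard for time-dependent shortest paths [11].
- Our extremal laws equalize all thresholds, as the equal-revenue law does in auctions [12].
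- Lemma 2 combines a renewal-reward argument, as in [13], with the quadratic transform [14].
- Theorem 2 uses the random sets of Gravin, Sun and Tang [15].

### B. Paper Organization

Section II gives the model and Section III the main results. Section IV compares NAC-FL with constant compression. Section V discusses implementation, and Section VI concludes. The longer proofs are in the appendices.

**Notation.** Vectors are bold. The subscript $n$ indexes rounds and $j$ indexes clients. The average of the entries of $\mathbf q$ is $\bar q$.

## II. Model Setup

In round $n$ the $m$ clients use compression parameters $\mathbf q_n$ from a compact set $\mathcal Q\subseteq[0,q_{\max}]^m$. In [1, Assumption 1], the tolerance $\varepsilon$ is reached once $r>\frac1r\sum_{n\le r}\|\mathbf h_\varepsilon(\mathbf q_n)\|$. We use this criterion with $\|\mathbf h_\varepsilon(\mathbf q)\|=Nh(\mathbf q)$, where the *target* $N$ grows as $\varepsilon\to0$.

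**Assumption 1.** The *level* $h:\mathcal Q\to[1,\kappa]$ is continuous, with minimum $1$ and maximum $\kappa>1$. Write $h_n=h(\mathbf q_n)$. Training stops at the first round $r$ whose *progress*
$$p_r=\frac{r^2}{\sum_{n=1}^r h_n}$$
exceeds $N$.

For FedCOM, $q_j$ is the normalized variance of client $j$'s compressor. The analysis in [1] gives $h(\mathbf q)=\sqrt{1+\bar q}$, so that $\kappa=\sqrt{1+q_{\max}}$.

A network *trace* is a function $\phi$ such that a round started at time $t$ with parameters $\mathbf q$ ends at time $\phi(t,\mathbf q)$. A *schedule* $(\mathbf q_n)_n$ has completion times $t_0=0$ and $t_n=\phi(t_{n-1},\mathbf q_n)$.

**Assumption 2** (First in, first out). The trace is nondecreasing in $t$ and lower semicontinuous in $\mathbf q$. Moreover, $t+d_{\min}\le\phi(t,\mathbf q)<\infty$ for a constant $d_{\min}>0$.

For example, suppose client $j$ computes for time $\theta>0$ and then sends $s(q_j)$ bits at a time-varying rate $v_j$. Then
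$$\phi(t,\mathbf q)=\max_j\,\inf\Big\{u:\int_{t+\theta}^u v_j\ge s(q_j)\Big\}.$$
Time-shared links, outages and rates that change within a round are also allowed.

A policy is *causal* if $\mathbf q_n$ depends only on $N$, private randomness, and $\phi(t_0,\cdot),\dots,\phi(t_{n-1},\cdot)$. As in [1], it therefore knows how long each choice would make the current round. We write $T_N$ for a policy's stopping time. The *clairvoyant* time $T_N^*$ is the infimum of the stopping time over all schedules on the given trace.

The *Fixed Error* policy $\mathrm{FE}(x)$, with budget $x\in[1,\kappa]$, minimizes $\phi(t_{n-1},\mathbf q)$ subject to $h(\mathbf q)\le x$. Ties are broken by a fixed rule. Let $n_x(s,t)$ be the number of rounds it completes by time $t$ when started at time $s$. After $r$ rounds its progress is at least $r/x$.

## III. The Gain from Adapting Across Time

Our starting point is that deleting the noisy rounds of a schedule cannot delay the others. This fails in the round-indexed model, where deleting a round changes the state seen by all later ones.

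**Lemma 1.** *Under Assumption 2, if a schedule completes $r$ rounds by time $t$, then for every $x\in[1,\kappa]$,*
$$\#\{n\le r:h_n\le x\}\le n_x(0,t).$$

*Proof.* Let $i_1<i_2<\cdots$ be the rounds of level at most $x$. We show by induction that $\mathrm{FE}(x)$ ends its $k$th round by time $t_{i_k}$. It starts that round by time $t_{i_k-1}$, and $\mathbf q_{i_k}$ is a feasible choice. It therefore ends the round by time $\phi(t_{i_k-1},\mathbf q_{i_k})=t_{i_k}$. ∎

### A. Arbitrary Congestion

Define
$$\Gamma=\frac{2\kappa^2}{\kappa^2+1}.$$
A random trace is *stationary ergodic* if the process $t\mapsto\phi(t,\cdot)-t$ is. On such a trace, Algorithm 1 learns a good budget without knowing the law.

> **Algorithm 1: Self-tuned Fixed Error**
>
> **Input:** target $N$; grid $1=x_1<\dots<x_K=\kappa$ with $x_{i+1}\le(1+\eta)x_i$.
>
> 1. For $i=1,\dots,K$, run $\mathrm{FE}(x_i)$ for $\lceil\sqrt N\rceil$ rounds and record the elapsed time $\Delta_i$.
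> 2. Choose $i$ minimizing $x_i\Delta_i$, and run $\mathrm{FE}(x_i)$ until training stops.

**Theorem 1.** *Let Assumptions 1 and 2 hold.*

*(a) On any trace, if some schedule meets the target $N$ by time $t$, then some $\mathrm{FE}(x)$ meets the target $N/\Gamma$ by time $t$.*

*(b) On any stationary ergodic trace, Algorithm 1 satisfies*
$$\limsup_{N\to\infty}\frac{T_N}{T_N^*}\le(1+\eta)\Gamma\qquad\text{almost surely.}$$

Appendix A contains the proof. One might hope that a policy which also adapts across time has a better guarantee. None does.

**Theorem 2.** *For every $\kappa>1$ and $\eta>0$ there are a one-client system with finite $\mathcal Q$ and a stationary ergodic trace with bounded round durations, satisfying Assumptions 1 and 2, such that*
$$\liminf_{N\to\infty}\ \inf_{\text{causal policies}}\frac{\mathbb E[T_N]}{\mathbb E[T_N^*]}\ge\Gamma-\eta .$$
*The policies may be randomized and may know the law of the trace.*

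The difficulty is that a causal policy sees the exact finishing time of every option. In Appendix B we distort time so that these observations say almost nothing about how many transmission opportunities an option would waste. The resulting network has extremely disparate time scales. Its role is to rule out a better general guarantee.

### B. Slowly Varying Congestion

In [1], the state at the start of a round determines that round's duration. On the wall clock, this is accurate when the state rarely changes within a round.

**Assumption 3.** There are a finite set $\mathcal C$, a piecewise constant state path $c(t)\in\mathcal C$, and a duration function $d(\mathbf q,c)$, continuous in $\mathbf q$, such that:

- Both $d(\mathbf q,c)$ and $\phi(t,\mathbf q)-t$ lie in $[d_{\min},d_{\max}]$.
- If the state is constant on $[t,t+d_{\max}]$, then $\phi(t,\mathbf q)=t+d(\mathbf q,c(t))$.
- The fractions of time spent in the states converge to a distribution $\mu$.
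- The number $J(t)$ of state changes by time $t$ satisfies $\limsup_t J(t)/t\le\zeta$.

Every such $d$ and state path admit a trace satisfying Assumptions 2 and 3, defined by $\int_t^{\phi(t,\mathbf q)}du/d(\mathbf q,c(u))=1$.

Let $C\sim\mu$. A *stationary policy* $\pi$ chooses $\mathbf q_n=\pi(c(t_{n-1}))$. Define
$$\Lambda(\pi)=\frac{\big(\mathbb E[1/d(\pi(C),C)]\big)^2}{\mathbb E[h(\pi(C))/d(\pi(C),C)]},\qquad 
\psi(\rho,c)=\max_{\mathbf q}\frac{2\rho-h(\mathbf q)}{\rho^2\,d(\mathbf q,c)}.$$
Let $\pi_x(c)$ be the Fixed Error choice for the durations $d(\cdot,c)$. We write $\simeq$ for equality up to $O(\zeta)+o(1)$ as $N\to\infty$. The implied constant depends only on $\kappa$, $d_{\min}$ and $d_{\max}$.

**Lemma 2.** *Under Assumptions 1–3, a stationary policy $\pi$ has $N/T_N\simeq\Lambda(\pi)$, and $\mathrm{FE}(x)$ has $N/T_N\simeq\Lambda(\pi_x)$. Moreover,*
$$N/T_N^*\simeq\Lambda^*:=\max_\pi\Lambda(\pi)=\max_{\rho\in[1,\kappa]}\mathbb E[\psi(\rho,C)].$$
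*If $\rho^*$ attains the last maximum, then $\Lambda^*$ is attained by*
$$\pi^*(c)\in\arg\max_{\mathbf q}\frac{2\rho^*-h(\mathbf q)}{d(\mathbf q,c)}.\tag{1}$$

Lemma 2 is proved in Appendix C and needs no convexity. Rule (1) can make the same choice in two states whose duration functions differ by a constant factor. NAC-FL generally compresses more in the slower of the two.

We now specialize to unbiased compression. Averaging $k$ independent outputs of an unbiased compressor divides the variance by $k$ and multiplies the file size by $k$. This suggests the following condition.

**Assumption 4.** We have $\mathcal Q=[0,q_{\max}]^m$ and $h(\mathbf q)=\sqrt{1+\bar q}$. For all $0<a\le1$, $d(a\mathbf q,c)\le d(\mathbf q,c)/a$.

The inequality holds for $d=\max_j[\theta+c_js(q_j)]$, and for the corresponding sum, whenever $q\,s(q)$ is nondecreasing. This covers random sparsification, where $s\propto1/(1+q)$. It also covers the stochastic quantizer of [1] when the bit width is treated as a real parameter and the file size is capped.

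**Theorem 3.** *Let Assumptions 1–4 hold, and put $z=\min\{1+q_{\max},e^2\}$. Then*
$$\frac{\Lambda^*}{\sup_x\Lambda(\pi_x)}\le\Gamma_{\rm u}:=\frac{4z}{3z+1-\ln z}\le\frac4{3-e^{-2}}.$$
*For every $q_{\max}$ the constant $\Gamma_{\rm u}$ is best possible, even for one client with durations that are strictly decreasing and convex in the level.*

The proof is in Appendix D.

**Remark 1.** The constants belong to Assumption 1, which is a model derived from convergence upper bounds. Lemma 1 does not use that assumption, so it applies to other criteria. For instance, if progress is measured by $\sum_n1/h_n$, it gives
$$\sum_{n\le r}\frac1{h_n}=\frac r\kappa+\int_1^\kappa\frac{\#\{n\le r:h_n\le x\}}{x^2}\,dx\le(1+\ln\kappa)\sup_x\frac{n_x(0,t)}x .$$

## IV. Comparison of Policies

### A. Perfectly Correlated Delays

The largest gains over Fixed Error reported in [1] occur when all clients see the same delay and computation time is zero. On the wall clock, this case admits no asymptotic gain.

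**Proposition 1.** *Let Assumption 1 hold. Suppose $\int_t^{\phi(t,\mathbf q)}v(u)\,du=s(\mathbf q)$, for an arbitrary positive rate $v$ and a continuous positive size $s$. Let $\mathbf q^*$ minimize $s(\mathbf q)h(\mathbf q)$. Then the constant schedule $\mathbf q^*$ is at most one round short of stopping at time $T_N^*$.*

*Proof.* If a schedule stops at round $r$, the Cauchy–Schwarz inequality gives
$$\int_0^{t_r}v=\sum_{n\le r}s(\mathbf q_n)\ge\frac{\big(\sum_n\sqrt{s(\mathbf q_n)h_n}\big)^2}{\sum_nh_n}\ge p_r\,s(\mathbf q^*)h(\mathbf q^*).$$
Hence $\int_0^{T_N^*}v\ge Ns(\mathbf q^*)h(\mathbf q^*)$. By that time the constant schedule has completed at least $\lfloor Nh(\mathbf q^*)\rfloor$ rounds. It needs $\lfloor Nh(\mathbf q^*)\rfloor+1$. ∎

### B. NAC-FL on the Wall Clock

Take one client using FedCOM with random sparsification. The file size is $h^{-2}$, so a delay of $c$ per unit of data gives $d=c/h^2$. With step sizes $1/n$, NAC-FL observes $c$ at the start of a round and chooses
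$$\arg\min_{1\le h\le\kappa}\ \alpha\lambda\,\frac{c}{h^2}+h.\tag{2}$$
Here $\lambda$ is the sum of the past levels divided by the sum of the past durations. In the first round it is a fixed number $\lambda_0>0$. The parameter $\alpha$ is $1$ in the analysis of [1] and $2$ in its simulations.

For a stationary policy, [1] gives the wall clock time as $N\,\mathbb E[h]\,\mathbb E[d]$, with expectations taken over the per-round state frequencies. We call this the *predicted* time.

**Theorem 4.** *Fix $\kappa>1$, $\alpha\ge1$ and $\lambda_0>0$. For every large integer $L$ there is a periodic two-state delay path, whose state changes as rarely as desired, with the following properties.*

*(a) For the state frequencies that NAC-FL observes, its choices globally minimize the predicted time.*

*(b) The predicted and actual values of $\lim_N T_N/N$ are:*

| Policy | Predicted | Actual |
|---|---|---|
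| NAC-FL | $\dfrac{L(L+\kappa)}{L+1}\sim L$ | $\dfrac{L(L+\kappa)}{L+1}\sim L$ |
| Best constant level | $\dfrac{L(1+\kappa^2L)}{\kappa(L+1)}\sim\kappa L$ | $\dfrac{\kappa L(L+1)}{1+\kappa^2L}\sim\dfrac L\kappa$ |

The proof is in Appendix E. For example, let the sparsifier keep as little as 1% of the coordinates, so that $\kappa=10$, and take $L=1000$. NAC-FL needs time about $1009N$. Constant compression is predicted to need about $9990N$, and actually needs about $100N$.

This does not contradict the theorem of [1], because the per-round states are no longer exogenous. The "Predicted" column is correct if the states are instead drawn independently in each round with the same frequencies. In the round-indexed model, the gain over Fixed Error can therefore approach $\kappa$, even under Assumption 4.

## V. The Results in Practice

With random sparsification, Fixed Error needs no forecast of the rates. Clients can stream coordinates in random order, and the server can close the round once the received counts meet the budget. The counts do not depend on which coordinates were drawn, so the rescaled updates remain unbiased.

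Theorem 4 also bears on evaluation. There the round-indexed model predicts the running time of the deployed policy exactly, yet ranks it wrongly against an alternative. Recorded congestion should therefore be replayed by elapsed time.

## VI. Conclusion

Under the convergence criterion of [1], the value of adapting compression across time depends on the clock that drives congestion. With round-indexed states it is unbounded. With stationary ergodic congestion on the wall clock it is below $2$, and below $1.4$ for slowly varying congestion under Assumption 4. In the worst case, no causal policy improves on a single well-chosen error budget. We have not determined the sharp constant for a specific unbiased compressor when rates fluctuate within rounds.

## Appendix A: Proof of Theorem 1

**Part (a).** Suppose the schedule stops at round $r$, with $t_r\le t$. Let $H$ be the level of a uniformly chosen round among the first $r$. Put
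$$\frac1b=\max_{x\in[1,\kappa]}\frac{P(H\le x)}x .$$
The maximum is attained at some value $x$ of $H$, and $1\le b\le\kappa$. Since $P(H>y)\ge1-y/b$,
$$\mathbb E[H]\ge1+\int_1^b\Big(1-\frac yb\Big)dy=\frac{b^2+1}{2b}\ge\frac b\Gamma .$$
By Lemma 1,
$$N<p_r=\frac r{\mathbb E[H]}\le\Gamma\,\frac{rP(H\le x)}x\le\Gamma\,\frac{n_x(0,t)}x.\tag{3}$$
So the progress of $\mathrm{FE}(x)$ exceeds $N/\Gamma$ by time $t$.

**Part (b).** For $s\le t\le u$ we have
$$0\le n_x(s,u)-n_x(s,t)-n_x(t,u)\le1.\tag{4}$$
Indeed, with $k=n_x(s,t)$, the run started at $s$ ends round $k$ by time $t$ and round $k+1$ after time $t$. By Assumption 2, its later completion times interlace with those of the run started at $t$.

Thus $n_x$ is stationary and superadditive, with $n_x(0,t)\le t/d_{\min}$. By Kingman's theorem [16], $n_x(0,k)/k$ converges almost surely along the integers, to a limit with mean $\sup_k\mathbb E[n_x(0,k)]/k$. This mean is positive because $\phi$ is finite. Monotonicity extends the convergence to real times. By (4) the limit is shift invariant, so it is a constant $\nu(x)>0$.

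Let $\omega=\max_i\nu(x_i)/x_i$. Lemma 1 shows that $n_x(0,t)$ is nondecreasing in $x$. Apply (3) with $t=T_N^*+1$ and round $x$ up to the grid. Since $T_N^*\ge Nd_{\min}\to\infty$, we get
$$\liminf_N\frac{T_N^*}N\ge\frac1{(1+\eta)\Gamma\omega}.\tag{5}$$

Now let $k=\lceil\sqrt N\rceil$, and let trial $i$ of Algorithm 1 end at time $s_i$, with $s_0=0$. By (4),
$$n_{x_i}(0,s_i)-n_{x_i}(0,s_{i-1})\in\{k,k+1\}.$$
Induction on $i$ gives $\Delta_i/k\to1/\nu(x_i)$. For large $N$, the selected budget $x$ therefore satisfies $\nu(x)/x=\omega$.

After $l$ further rounds the progress is at least $l^2/(lx+\kappa Kk)$. This exceeds $N$ for some $l=Nx(1+o(1))$. By (4) these rounds take time $l/\nu(x)+o(N)$, while the trials take time $O(\sqrt N)$. Hence $\limsup_N T_N/N\le1/\omega$, which with (5) proves the claim. ∎

## Appendix B: Proof of Theorem 2

We use the following result, which is Lemma 2.4 of [15].

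**Lemma B.1.** *For all $n\ge1$ and $\delta>0$ there are an integer $L$ and random integers $1\le S_1<\dots<S_n\le L$ with the following property. For any index sets $I,I'$ of equal size, the increasing subsequences $S_I$ and $S_{I'}$ are within $\delta$ in total variation.*

**The network.** Let the available levels be equally spaced points $1=x_1<\dots<x_K=\kappa$. Let $H$ be $\max\{1,\kappa U\}$ rounded up to this grid, where $U$ is uniform on $[0,1]$. Then
$$P(H\le x_k)=\frac{x_k}\kappa,\qquad\mathbb E[H]\le\frac\kappa\Gamma+\frac{\kappa-1}{K-1}.\tag{6}$$

Fix an integer $M$ and apply Lemma B.1 with $n=MK$. A *block* has length $L$ and consists of $M$ *slots*. Measuring time from the start of the block, slot $i$ has:

- an opening time $A_i=S_{(i-1)K}$, where $S_0=0$;
- finishing times $\sigma(i,k)=S_{iK-k+1}$, for $k=1,\dots,K$;
- a mark $H_i$.

The marks $H_1,\dots,H_{M-1}$ are independent copies of $H$, independent of $S$, and $H_M=1$. Tile the real line with independent blocks, and shift the tiling by an independent uniform amount in $[0,L)$.

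A round started at time $t$ with level $x_k$ uses the first slot that opens at or after $t$ and has mark at most $x_k$. It ends at that slot's $k$th finishing time. This trace is nondecreasing in $t$, with durations in $[1,2L]$. As a uniformly shifted i.i.d. tiling, it is stationary and ergodic.

After a round ends in some slot, the next slot is the first one available. Number the blocks so that block $0$ contains time $0$.

**The clairvoyant.** Choosing each level equal to the next mark completes one round per slot. The long-run average level is at most $\mathbb E[H]$, so $\limsup_N T_N^*/N\le L\,\mathbb E[H]/M$ almost surely. Using level $1$ throughout shows that $T_N^*\le2L(N+1)$. The reverse Fatou lemma then gives
$$\limsup_N\frac{\mathbb E[T_N^*]}N\le\frac{L\,\mathbb E[H]}M.\tag{7}$$

**Causal policies.** Continue the policy with level $1$ after it stops. Let $Z_\ell$ be the sum of $1/h_n$ over the rounds that use slots of block $\ell$. Let $\mathcal F_\ell$ be generated by the shift, the policy's randomness, and the blocks up to $\ell$.

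Because $H_M=1$, what a round observes depends only on the block containing its first available slot. Hence $Z_\ell$ is $\mathcal F_\ell$-measurable.

**Claim B.1.** *For $\ell\ge1$, we have $\mathbb E[Z_\ell\mid\mathcal F_{\ell-1}]\le\xi:=1+(M-1)(1/\kappa+\delta)$.*

*Proof.* Condition on $\mathcal F_{\ell-1}$ and work in block $\ell$. Let $X_i$ be the level of the first round that ends in slot $i$ or later. A round ends in slot $i$ exactly when $H_i\le X_i$. Therefore
$$Z_\ell=\sum_{i=1}^M\frac{\mathbf 1\{H_i\le X_i\}}{X_i}.$$

Fix $i<M$. Put $\iota(k)=\min\{i'\ge i:H_{i'}\le x_k\}$ and
$$I=\{1,\dots,(i-1)K\}\cup\{\iota(k)K-k+1:1\le k\le K\}.$$
The last $K$ indices exceed $(i-1)K$ and strictly decrease in $k$. So $|I|=iK$. The sequence $S_I$ lists all finishing times of the slots before $i$, followed by $\sigma(\iota(K),K),\dots,\sigma(\iota(1),1)$.

Consider a round whose first available slot is $i'\le i$. For level $x_k$ it observes the $k$th finishing time of the first slot in $[i',i)$ with mark at most $x_k$. If there is no such slot, it observes $\sigma(\iota(k),k)$. The policy can thus be simulated up to the choice of $X_i$ from $H_1,\dots,H_{i-1}$ and $S_I$. That is,
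$$X_i=g(H_1,\dots,H_{i-1},S_I)$$
for a function $g$ with values in the grid. Extend $g$ arbitrarily to inputs that cannot occur.

The set $I$ depends only on the marks, which are independent of $S$. Conditionally on all the marks, Lemma B.1 lets us replace $S_I$ by $(S_1,\dots,S_{iK})$ at a cost of $\delta$ in total variation. This replaces $X_i$ by a level $X_i'$ that is independent of $H_i$. The $i$th summand lies in $[0,1]$, so by (6),
$$\mathbb E\Big[\frac{\mathbf 1\{H_i\le X_i\}}{X_i}\Big]\le\mathbb E\Big[\frac{\mathbf 1\{H_i\le X_i'\}}{X_i'}\Big]+\delta=\frac1\kappa+\delta.$$
The summand with $i=M$ is at most $1$. ∎

Let $B$ be the first $\ell$ with $Z_0+\dots+Z_\ell>N$. It is a bounded stopping time, because $Z_\ell\ge1/\kappa$ for $\ell\ge1$. Since $Z_0\le M$, optional stopping gives $\mathbb E[B]\ge(N-M)/\xi$.

By Cauchy–Schwarz, $p_r\le\sum_{n\le r}1/h_n$. Training therefore cannot stop before block $B$, and $T_N\ge(B-1)L$. These bounds are uniform over policies. With (7), they show that the limit inferior in the theorem is at least $M/(\xi\,\mathbb E[H])$. By (6), this exceeds $\Gamma-\eta$ when $K$ and $M$ are large and $\delta$ is small. ∎

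## Appendix C: Proof of Lemma 2

Write $c_n=c(t_{n-1})$ and $d_n=d(\mathbf q_n,c_n)$. Call round $n$ *regular* if the state is constant on $[t_{n-1},t_{n-1}+d_{\max}]$. At most $(1+d_{\max}/d_{\min})J(t_r+d_{\max})$ of the first $r$ rounds are irregular.

For any function $g$ on $\mathcal C$, a regular round satisfies $g(c_n)d_n=\int_{t_{n-1}}^{t_n}g(c(u))\,du$. In an irregular round the two sides differ by at most $2d_{\max}\|g\|_\infty$. At the stopping round we have $r>N$, so
$$\frac1{t_r}\sum_{n\le r}g(c_n)d_n\simeq\mathbb E[g(C)],\tag{8}$$
uniformly over schedules and over $\|g\|_\infty\le\kappa/d_{\min}$. Also $N<p_r\le N(r/(r-1))^2$, so $N/t_r\simeq p_r/t_r$.

For a stationary policy, apply (8) with $g(c)=1/d(\pi(c),c)$ and with $g(c)=h(\pi(c))/d(\pi(c),c)$. The left sides are $r/t_r$ and $\sum_nh_n/t_r$, both of which lie in $[1/d_{\max},\kappa/d_{\min}]$. Hence $p_r/t_r\simeq\Lambda(\pi)$. The policy $\mathrm{FE}(x)$ agrees with $\pi_x$ in every regular round, so the same argument applies to it.

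For $0<u\le u'\le\kappa u$ we have
$$\frac{u^2}{u'}=\max_{\rho\in[1,\kappa]}\frac{2\rho u-u'}{\rho^2},\tag{9}$$
with the maximum at $\rho=u'/u$. Apply (9) to $\Lambda(\pi)$ and exchange the maxima over $\pi$ and $\rho$. This gives the formula for $\Lambda^*$ and the optimality of (1).

For an arbitrary schedule, (9) gives
$$p_r=\max_\rho\sum_{n\le r}\frac{2\rho-h_n}{\rho^2}\le\max_\rho\sum_{n\le r}\psi(\rho,c_n)\,d_n .$$
Since $0<\psi\le1/d_{\min}$, (8) yields $N/T_N^*\le\Lambda^*+O(\zeta)+o(1)$. The policy $\pi^*$ gives the reverse bound. ∎

## Appendix D: Proof of Theorem 3

Define $\chi(x,y)=1$ for $y\le x$, and $\chi(x,y)=(x^2-1)/(y^2-1)$ for $y>x$.

**Upper bound.** Fix a stationary policy $\pi$ and put $\nu=\mathbb E[1/d(\pi(C),C)]$. Let $\tilde C$ take the value $c$ with probability $\mu(c)/(\nu\,d(\pi(c),c))$, and let $H=h(\pi(\tilde C))$. Then $\Lambda(\pi)=\nu/\mathbb E[H]$.

Let $y=h(\pi(c))$. If $y>x>1$, the vector $\chi(x,y)\pi(c)$ has level exactly $x$. Assumption 4 gives
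$$\frac1{d(\pi_x(c),c)}\ge\frac{\chi(x,y)}{d(\pi(c),c)}.$$
This inequality is immediate when $y\le x$ or $x=1$. With $G(x)=\mathbb E[\chi(x,H)]$, it follows that
$$\Lambda(\pi_x)\ge\frac1x\,\mathbb E\Big[\frac1{d(\pi_x(C),C)}\Big]\ge\frac{\nu\,G(x)}x .$$

Put $1/b=\sup_{x\in[1,\kappa]}G(x)/x$. Since $G\le1$ and $G(\kappa)=1$, we have $1\le b\le\kappa$. It suffices to show that $\mathbb E[H]\ge b/\Gamma_{\rm u}$. This is clear if $b=1$, so assume $b>1$.

**Claim D.1.** *Let $w(x)=(x^2-1)/(2x)$. For every $y\ge1$,*
$$y\ge b+w(b)-\int_1^b\big(1+w'(x)\big)\chi(x,y)\,dx,$$
*with equality when $y\le b$.*

*Proof.* We use the identity $\big((x^2-1)w\big)'=(x^2-1)(1+w')$.

If $y\le b$, the integral over $[1,y]$ equals $w(y)$. The integral over $[y,b]$ equals $b+w(b)-y-w(y)$. This gives equality.

If $y>b$, the integral equals $w(b)(b^2-1)/(y^2-1)$. This is a convex function of $y$, with value $w(b)$ and slope $-1$ at $y=b$. It is therefore at least $w(b)+b-y$. ∎

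Now $1+w'(x)=(3x^2+1)/(2x^2)>0$ and $G(x)\le x/b$. Taking expectations in the claim gives
$$\frac{\mathbb E[H]}b\ge1+\frac{b^2-1}{2b^2}-\frac1{b^2}\int_1^b\frac{3x^2+1}{2x}\,dx=\frac34-\frac{\ln b^2-1}{4b^2}.\tag{10}$$
The function $(\ln u-1)/u$ increases up to $u=e^2$ and decreases afterwards. Since $b^2\le1+q_{\max}$, the right side of (10) is at least its value at $b^2=z$. That value is $1/\Gamma_{\rm u}$, and it is at least $(3-e^{-2})/4$.

**Sharpness.** Set $b=\sqrt z$. Let $H$ have mass $1/b$ at $1$, density $(y^2-1)/(2by^2)$ on $(1,b)$, and mass $(b^2-1)/(2b^2)$ at $b$. These sum to one. For $1\le x<b$,
$$G(x)=\frac{x^2+1}{2bx}+(x^2-1)\Big(\int_x^b\frac{dy}{2by^2}+\frac1{2b^2}\Big)=\frac xb .$$
For $x\ge b$ we have $G(x)=1\le x/b$. Equality holds in (10), so $\mathbb E[H]=b/\Gamma_{\rm u}$.

Let the state $C$ be the least positive multiple of $(z-1)/K$ that is at least $H^2-1$. With $\delta=K^{-2}$, take one client and
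$$d(q,c)=\max\Big\{1,\frac{c+\delta}{q+\delta}\Big\}+\frac\delta{1+q}.$$
The product $q\,d(q,c)$ is nondecreasing in $q$, so Assumption 4 holds. Also, $d$ is bounded, strictly decreasing, and convex in $h=\sqrt{1+q}$.

The policy $\pi(c)=c$ has durations in $[1,1+\delta]$. Hence $\Lambda(\pi)\to1/\mathbb E[H]$ as $K\to\infty$.

The policy $\pi_x$ always uses $q=x^2-1$, and
$$\frac1{d(x^2-1,C)}\le\min\Big\{1,\frac{x^2-1+\delta}C\Big\}\le\chi(x,H)+\frac1{K(z-1)}.$$
So $\sup_x\Lambda(\pi_x)\le1/b+o(1)$. The ratio in the theorem therefore tends to $b/\mathbb E[H]=\Gamma_{\rm u}$. ∎

## Appendix E: Proof of Theorem 4

Fix any integer $K\ge1$. Each period consists of a *slow* spell of length $KL^2$ with delay $c=\kappa^2L^2$, followed by a *fast* spell of length $KL$ with delay $c=1$. Data flows at rate $1/c(t)$. Increasing $K$ makes state changes arbitrarily rare.

**The trajectory of NAC-FL.** The minimizer in (2) is $(2\alpha\lambda c)^{1/3}$, clipped to $[1,\kappa]$. We claim that each slow spell contains exactly $K$ rounds, of level $\kappa$ and duration $L^2$. Each fast spell contains exactly $KL$ rounds, of level $1$ and duration $1$.

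The first round has level $\kappa$ once $2\alpha\lambda_0L^2\ge\kappa$. Suppose the claim has held so far, with $k\ge1$ slow rounds and $l$ fast rounds completed. Then $l\le kL$, and for $L^2\ge\kappa$,
$$\frac\kappa{L^2}\le\lambda=\frac{k\kappa+l}{kL^2+l}\le\frac{\kappa+L}{L^2+L}.$$
The lower bound gives $2\alpha\lambda c\ge\kappa^3$ in the slow state. For large $L$, the upper bound gives $2\alpha\lambda c\le1$ in the fast state. The claim follows by induction.

A period thus has $K(L+1)$ rounds, total level $K(L+\kappa)$, and length $KL(L+1)$. Hence $T_N/N\to L(L+\kappa)/(L+1)$.

**Predicted times.** The observed frequencies of the fast and slow states are $L/(L+1)$ and $1/(L+1)$. Using levels $x$ and $y$ in these states gives the predicted time $Nf(x,y)$, where
$$f(x,y)=\frac{(Lx+y)(Lx^{-2}+\kappa^2L^2y^{-2})}{(L+1)^2}.$$
The function $\ln f$ is convex in $(\ln x,\ln y)$. At $(x,y)=(1,\kappa)$, its partial derivatives in these variables are
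$$\frac L{L+\kappa}-\frac2{L+1}>0\qquad\text{and}\qquad\frac\kappa{L+\kappa}-\frac{2L}{L+1}<0$$
for large $L$. So $(1,\kappa)$ is the global minimizer on $[1,\kappa]^2$, which proves (a).

Since $f(x,x)$ decreases in $x$, the two predicted entries of the table are $f(1,\kappa)$ and $f(\kappa,\kappa)$.

**Constant levels.** A constant level $x$ needs $Nx+O(1)$ rounds, and so $N/x+O(1)$ units of data. The best choice is $x=\kappa$. Each period carries $K(L+\kappa^{-2})$ units in time $KL(L+1)$. Hence $T_N/N\to\kappa L(L+1)/(1+\kappa^2L)$, which completes (b). ∎
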